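# Exact Scaling Laws of Feature Emergence from Target Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Li₂ framework for grokking (Tian, 2025), each hidden node climbs an energy function whose local maxima are the learned features. The full multiplication table of a group yields irreducible representations, while data from a single target yield memorization. We ask what lies in between: how many features emerge when the training set consists of all pairs whose product is one of $m$ targets? We answer this for addition modulo a prime $M$ with quadratic activation. Two targets already produce an exact Fourier feature from almost every initialization. Five such nodes, with one example of each unseen target, classify the whole table. For a fixed number $m$ of random targets, exactly $2^{m-1}-1$ frequencies emerge with high probability. For $m\sim\kappa\log M$, the count is $M^{\beta(\kappa)+o(1)}$, and we give a variational formula for $\beta$. The fraction of frequencies that emerge jumps from $0$ to $1$ at an explicit constant $\kappa_c\approx1.50$. For general finite groups, we show that expanding target sets preserve irreducible features exactly.

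## 1 Introduction

Networks trained on group arithmetic often fit their training set long before they generalize (Power et al., 2022). Generalization arrives together with structured features such as Fourier modes (Nanda et al., 2023). Tian (2025) traces these features to a stage of training in which each hidden node independently ascends an energy function $\mathcal E$.

That work considers three kinds of data. On the full table of a group of order $M$, the local maxima of $\mathcal E$ are irreducible representations, or *irreps* (Thm. 2 there). For uniformly sampled pairs, it gives a sample size of order $M\log M$ for their stability (Thm. 4). With samples from only one target, the maximizer memorizes (Thm. 5), which is attributed to a lack of diversity. This suggests a question: **how many distinct targets does feature emergence need, and how does the number of features grow with them?**

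**Comparison with existing analyses.** The convergence theorems of He et al. (2026a,b) use the full table, where the energy splits into one term per irrep. Once targets are removed, different irreps interfere. Tian's sample bound has an unspecified constant and does not count the features that survive below it. For target subsets, we find the sharp constant and the exponent of the feature count below it. The two sampling schemes differ, so neither result implies the other.

**Summary.**

- *Emerging features are exact.* On modular addition, two targets, or any five or more, force almost every trajectory to a single frequency (Corollary 2).
- *They generalize to unseen targets.* Five nodes and $3M-2$ samples suffice for the whole table (Thm. 2).
- *Each new target initially doubles the count*, from $N$ to $2N+1$ frequencies (Thm. 3).
- *The count saturates sharply* at about $1.50\log M$ targets, that is, $1.50\,M\log M$ samples (Thm. 4).

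All proofs are in the appendix. Logarithms are natural.

## 2 Problem formulation

**The task.** Let $H$ be a group of order $M$, and let $S\subseteq H$ contain $m\ge2$ targets. The training set consists of the $mM$ pairs $(a,b)$ with $ab\in S$. Inputs are concatenated one-hot vectors. A node with weights $w=[u;v]\in\mathbb R^{2M}$ and $\sigma(x)=x^2$ has activation $(u_a+v_b)^2$.

**The energy.** Tian's energy is $\mathcal E(w)=\frac12\|\tilde Y^\top\sigma(Xw)\|^2$, where $X$ is the input matrix and $\tilde Y$ is the centered one-hot label matrix. The activations in class $h$ sum to $\|w\|^2+z_w(h)$, where $z_w(h)=2\sum_{ab=h}u_av_b$. Let $\Pi$ restrict a function to $S$ and subtract its mean on $S$. Then
$$\mathcal E(w)=\tfrac12\|y(w)\|^2,\qquad y(w):=\Pi z_w\in\mathbb R^S.$$
We call $y(w)$ the *response* of the node. Each node follows gradient ascent on the unit sphere from a uniformly random point:
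$$\dot w=(I-ww^\top)\nabla\mathcal E(w).\tag{1}$$

**Irreps.** Let $\rho_0,\rho_1,\dots$ be the real orthogonal irreps of $H$, with dimensions $d_k$ and with $\rho_0$ trivial. Let $\mathcal H_k$ consist of the weights for which both $u$ and $v$ are linear combinations of entries of $\rho_k$. Every weight has an orthogonal decomposition $w=\sum_k w_k$ with $w_k\in\mathcal H_k$.

We say that $k$ **emerges** if (1) converges to a point of $\mathcal H_k$ with positive probability. Let $N(S)$ be the number of irreps that emerge.

## 3 Independent feature learning from few targets

### 3.1 Local maxima of the energy function

For a response $y$, define $\lambda_l(y):=\|\sum_{h\in S}y_h\rho_l(h)\|_{\rm op}$. This is the largest inner product of $y$ with the response of a unit vector in $\mathcal H_l$.

**Theorem 1 (Local maxima for a target subset).** *Let $H$ be any finite group.*

*(a) Almost surely, (1) converges to a point $w$ whose response $y$ is nonzero and satisfies $\lambda_l(y)\le\|y\|^2$ for all $l$. Every nonzero component $w_k$, once normalized, has this same response. These properties also hold at every local maximum.*

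*(b) Let $w$ maximize $\mathcal E$ among unit vectors in $\mathcal H_k$, and let $y$ be its response. If $\lambda_l(y)<\|y\|^2$ for all $l\ne k$, then $w$ is a local maximum on the whole sphere and $k$ emerges.*

**Corollary 1 (Expanding target sets).** *Let $\epsilon=\max_{l\ne0}\|\frac1m\sum_{h\in S}\rho_l(h)\|_{\rm op}$. Every $k\neq0$ with $\epsilon<1/(d_k+1)$ emerges.*

Random target sets satisfy this condition with high probability once $m\gtrsim d_k^2\log M$. This is the Alon–Roichman theorem, in the quantitative form given by matrix Bernstein (Tropp, 2012).

**Modular addition.** From now on, $H=\mathbb Z_M$ with $M$ an odd prime, and $\omega=2\pi/M$. The nontrivial irreps are the $(M-1)/2$ frequencies $k$, with $k$ and $-k$ identified. The Fourier feature
$$u_a=M^{-1/2}\cos(k\omega a+\alpha),\qquad v_b=M^{-1/2}\cos(k\omega b+\alpha')\tag{2}$$
has response $y_{k,\varphi}:=\Pi\cos(k\omega h+\varphi)$, where $\varphi=\alpha+\alpha'$. Also $\lambda_l(y)=|\hat y(l)|$, where $\hat y(l):=\sum_h y_he^{\mathrm il\omega h}$.

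We use three terms for a pair $(k,\varphi)$ with $y=y_{k,\varphi}\ne0$:

- The phase $\varphi$ is *optimal* if it maximizes $\|y_{k,\varphi}\|$.
- The pair is *unbeaten* if $|\hat y(l)|\le\|y\|^2$ for all $l$.
- The pair is *dominant* if $\varphi$ is optimal and $|\hat y(l)|<\|y\|^2$ for all $l\ne\pm k$.

**Corollary 2 (Modular addition).** *If $(k,\varphi)$ is dominant, then $k$ emerges and $\mathcal H_k$ contains a local maximum. Either conclusion implies that $(k,\varphi)$ is unbeaten for some optimal $\varphi$. If $m=2$ or $m\ge5$, then every local maximum, and almost every limit of (1), has the form (2).*

The last statement holds for every target set of these sizes, so their landscapes have no memorizing maxima.

### 3.2 Generalization to unseen targets

Train $K$ independent nodes to convergence, and let $f(a,b)\in\mathbb R^K$ be their activations. From the training set, compute
$$\mathcal V=\{\gamma\in\mathbb R^K:\ \gamma^\top f\text{ is constant on each training class}\}.$$
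Let $\Phi(a,b)$ be the orthogonal projection of $f(a,b)$ onto $\mathcal V$. This is null-space discriminant analysis (Chen et al., 2000).

**Theorem 2 (Unseen targets).** *Suppose that $m=2$, or that $m\ge5$ and $S\ne c-S$ for every $c$. If $K\ge4N(S)+1$, then almost surely, for all pairs in the table,*
$$\Phi(a,b)=\Phi(a',b')\iff a+b=a'+b'.$$

Given one labelled example of each remaining target, nearest-neighbor classification in $\Phi$ is therefore correct on all $M^2$ pairs. This classifier is an affine top layer. For two targets, $N(S)=1$, so five nodes and $3M-2$ samples suffice.

## 4 The scaling laws of feature emergence

Now let $S$ be a uniformly random set of size $m$. "With high probability" (whp) refers to $M\to\infty$ through primes. Both theorems below also hold for the number of frequencies that carry a local maximum.

### 4.1 A fixed number of targets

**Theorem 3 (Doubling law).** *For every fixed $m\ge2$, whp*
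$$N(S)=2^{m-1}-1.$$
*The emerging frequencies correspond bijectively to the splits of $S$ into two nonempty parts. For each split, $\cos(k\omega h+\varphi)$ at the optimal phase is $1-o(1)$ on one part and $-1+o(1)$ on the other.*

Each feature thus acts as a binary classifier of the training targets, although its weights are exact sinusoids.

### 4.2 Logarithmically many targets

Let $\mu$ be the uniform measure on the circle $\mathbb T$, and let $\Lambda(x)=\log\int e^{x\cos\theta}d\mu$. For a probability measure $\nu$ on $\mathbb T$, write $\nu(f)=\int f\,d\nu$ and define
$$y_\nu(\theta)=\cos\theta-\nu(\cos),\qquad V(\nu)=\nu(y_\nu^2),$$
$$D(\nu)=\mathrm{KL}(\nu\|\mu),\qquad I(\nu)=\sup_{t\ge0}\nu\big(ty_\nu^2-\Lambda(ty_\nu)\big).$$
Call $\nu$ *admissible* if

- **(A1)** $\nu(y_\nu\sin)=0$ and $\operatorname{Var}_\nu(\sin)\le V(\nu)$;
- **(A2)** $|\nu(y_\nu e^{\mathrm ia\theta})|\le V(\nu)$ for every integer $a\ge2$.

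**Theorem 4 (Scaling law and sharp threshold).** *If $m/\log M\to\kappa\in(0,\infty)$, then in probability*
$$\frac{\log N(S)}{\log M}\to\beta(\kappa):=1-\kappa\min\{D(\nu):\nu\text{ admissible},\ I(\nu)\ge1/\kappa\}.$$
*Define $\kappa_c$ by*
$$\frac1{\kappa_c}=I(\mu)=\max_{t\ge0}\Big[\frac t2-\int\Lambda(t\cos\theta)\,d\mu\Big].$$

*(a) If $\kappa>\kappa_c$, then whp $N(S)=(1-o(1))(M-1)/2$.*

*(b) If $\kappa<\kappa_c$, then $0<\beta(\kappa)<1$.*

*(c) As $\kappa\to0$, $\beta(\kappa)/\kappa\to\log2$.*

Quadrature gives $I(\mu)\approx0.665$ and $\kappa_c\approx1.50$. No proof uses these digits. Part (c) recovers the doubling rate of Thm. 3.

**Meaning of the formula.** Think of $\nu$ as the distribution of the angles $k\omega h+\varphi$ over $h\in S$. About $Me^{-mD(\nu)}$ frequencies have this distribution. An unrelated frequency beats one of them with probability about $e^{-mI(\nu)}$, so surviving $M$ competitors requires $I(\nu)\ge1/\kappa$. Condition (A1) says that the phase is optimal. Condition (A2) says that $k$ is not beaten by one of its harmonics $ak$.

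## 5 Discussion

**Two roles of diversity.** Two complete classes already determine a generalizing feature. They form two matchings between the left and right operands, whose union is a cycle of length $2M$. Gradient ascent finds an extreme eigenvector of this signed cycle. Further targets are needed to keep different frequencies from suppressing one another.

**Unequal sample weights.** In Tian's single-target theorem, an arbitrarily small imbalance of sample weights selects a memorized pair. For fixed $M$ and $S$ with $m=2$ or $m\ge5$, this cannot happen. As the weights approach uniformity, local maxima can accumulate only at second-order stationary points of $\mathcal E$. By Appendix A.1, these are Fourier features or have constant $u$ and $v$.

## 6 Related Works

**Features in group arithmetic.** Irreps have been derived from margin maximization (Morwani et al., 2024), small-initialization dynamics (Kunin et al., 2025), and energy ascent (Tian, 2025; He et al., 2026a,b). Our use of saddle avoidance and phase symmetry follows He et al. (2026b). Mohamadi et al. (2024) give generalization bounds for uniformly sampled pairs. To our knowledge, the dependence of the feature count on the target set has not been studied.

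**Associative memory.** Our dominance condition is a form of Fisher separability (Grechuk et al., 2021). It is also the low-temperature retrieval condition of a dense associative memory. Lucibello and Mézard (2024) compute exponential capacities for independent patterns using Derrida's random energy model, and our formula for $\kappa_c$ is of that type. Here all patterns are generated by the same $m$ residues, so they are strongly dependent. We also count the patterns that survive beyond capacity.

## 7 Conclusion, Limitations, and Future Work

For modular addition, two targets give a generalizing feature, further targets initially double the number of features, and about $1.50\log M$ targets give almost all of them.

**Limitations.** We analyze the independent dynamics (1), with quadratic activation and complete classes, rather than end-to-end training. Emergence means a basin of positive measure. We do not bound basin sizes, convergence times, or the margin in Thm. 2. Sharp counts for non-Abelian groups remain open.

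## A Independent Feature Learning (Sec. 3)

### A.1 Local maxima

We use three standard facts about gradient ascent of an analytic function on a sphere. Every trajectory converges, by Łojasiewicz's theorem. Local maxima are Lyapunov stable (Absil and Kurdyka, 2006). Almost every limit is *second-order stationary*, meaning that it is critical with negative semidefinite Hessian (Lee et al., 2019, applied to the time-one map).

**Proof of Theorem 1.** Let $R_h$ be the left regular representation and let $P$ be the inversion operator. Then $z_w(h)=2\langle u,R_hPv\rangle$. Decomposing $R_h$ into irreps gives $z_w=\sum_kz_{w_k}$.

For a unit $w\in\mathcal H_k$, the same decomposition gives
$$z_w(h)=\sum_j2\langle p_j,\rho_k(h)q_j\rangle,\qquad\sum_j2\|p_j\|\|q_j\|\le1.$$
Conversely, every function $p^\top\rho_k(h)q$ with unit $p,q$ is attained, using one copy of $\rho_k$.

Let $z_{w,w'}$ be the symmetric bilinear form with $z_{w,w}=z_w$. Define a symmetric matrix $A_y$ by $w^\top A_yw'=\langle y,\Pi z_{w,w'}\rangle$. By the above, $A_y$ preserves each $\mathcal H_k$, and for centered $y$ its top eigenvalue there is $\lambda_k(y)$.

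(a) The polynomial $\mathcal E$ is nonnegative and is not identically zero on the sphere. Hence $y\ne0$ at local maxima and at almost all limits. At a second-order stationary point, $A_yw=\|y\|^2w$ and
$$\delta^\top A_y\delta-\|y\|^2\|\delta\|^2+2\|\Pi z_{w,\delta}\|^2\le0\qquad(\delta\perp w).\tag{3}$$
Thus $\|y\|^2$ is the top eigenvalue of $A_y$, which gives $\lambda_l(y)\le\|y\|^2$. The vector $\delta=w_k-\|w_k\|^2w$ lies in the top eigenspace and is orthogonal to $w$. So (3) gives $\Pi z_{w,\delta}=0$, that is, $y(w_k)=\|w_k\|^2y$.

(b) Write a nearby unit vector as $\sqrt{1-\epsilon}\,w'+\sqrt\epsilon\,w''$, with unit $w'\in\mathcal H_k$ close to $w$ and unit $w''\perp\mathcal H_k$. Its response is $(1-\epsilon)y'+\epsilon y''$. We have $\|y'\|\le\|y\|$. By continuity, for some fixed $\gamma>0$,
$$\langle y',y''\rangle\le\max_{l\ne k}\lambda_l(y')\le\|y\|^2-\gamma.$$
The squared norm of the response is therefore at most $\|y\|^2-2\gamma\epsilon+O(\epsilon^2)$. So $w$ is a local maximum.

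Trajectories starting close to $w$ have limits at which the strict inequalities for $l\ne k$ still hold. By (a), almost every such limit has no component outside $\mathcal H_k$. ∎

**Proof of Corollary 1.** Sum the variance over $S$ of $p^\top\rho_k(h)q$ as $p$ ranges over an orthonormal basis. The sum is at least $1-\epsilon^2$, so the maximizer in $\mathcal H_k$ has $\|y\|^2/m\ge(1-\epsilon^2)/d_k$.

For $l\ne k$, the representation $\rho_k\otimes\rho_l$ has no invariant vector. The covariance over $S$ of unit matrix coefficients of $\rho_k$ and $\rho_l$ is thus at most $\epsilon+\epsilon^2$. Hence $\lambda_l(y)/m\le\epsilon+\epsilon^2<(1-\epsilon^2)/d_k$, and Thm. 1(b) applies. ∎

**Proof of Corollary 2.** A unit vector in $\mathcal H_k$ has response $2\|u\|\|v\|\,y_{k,\varphi}$ for some $\varphi$. So the first claim is Thm. 1(b).

Consider a normalized component of a second-order stationary point with $y\ne0$. The inequality $\langle y,y_{k,\varphi}\rangle\le\|y\|^2$ forces $2\|u\|\|v\|=1$. The component therefore has the form (2) and is unbeaten. Direct expansion gives
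$$\|y_{k,\varphi}\|^2=\text{const}+\frac1{2m}\operatorname{Re}\big(e^{2\mathrm i\varphi}\hat g(k)\big),\qquad g(x):=m\mathbf 1_{2S}(x)-|S\cap(x-S)|,\tag{4}$$
where $2S=\{2s:s\in S\}$. If the point lies in $\mathcal H_k$, the second-order condition in $\varphi$ makes its phase optimal.

It remains to exclude two components $k\ne\pm l$. For $S=\{s,s'\}$, every component must maximize $|\hat y(k)|\propto|\sin(\pi k(s-s')/M)|$, whose maximizer is unique up to sign. For $m\ge5$, equal responses would make a function
$$\cos(k\omega h+\varphi)-\cos(l\omega h+\varphi')-c$$
vanish on $S$. It is nonzero and has at most five Fourier coefficients. Every nonzero $f$ on $\mathbb Z_M$ satisfies $|\operatorname{supp}f|+|\operatorname{supp}\hat f|\ge M+1$ (Tao, 2005). So this function has at most four zeros, a contradiction. ∎

**Remark.** If $y=0$, then (3) gives $\Pi z_{w,\delta}=0$ for all $\delta$. Taking coordinate vectors for $\delta$ shows that $u$ and $v$ are invariant under shifts by $s-s'$, so they are constant.

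### A.2 Unseen targets

**Proof of Theorem 2.**

**The optimal phase separates all targets.** Since the cyclotomic polynomial is irreducible, an integer function on $\mathbb Z_M$ with sum zero vanishes identically if its Fourier coefficient at some $k\ne0$ vanishes. The function $g$ in (4) is integer-valued with sum zero.

If $S$ has no reflection symmetry, then $\{g>0\}=2S$. Hence $\hat g(k)\ne0$, and the optimal phases are the two solutions $\varphi_k,\varphi_k+\pi$ of $e^{2\mathrm i\varphi}\hat g(k)>0$.

Put $c_k(h)=\cos(k\omega h+\varphi_k)$. If $c_k(h)=c_k(h')$ with $h\ne h'$, then $e^{2\mathrm i\varphi_k}=e^{-\mathrm ik\omega x_0}$, where $x_0=h+h'$. The function $g(x_0+x)-g(x_0-x)$ then has zero coefficient at $k$, so it vanishes. This makes $2S$, and hence $S$, symmetric. Thus $c_k$ is injective.

For $S=\{s,s'\}$, the number $\hat g(k)$ is a negative multiple of $e^{\mathrm ik\omega(s+s')}$. Since $M$ is odd, $e^{2\mathrm i\varphi_k}$ is not an $M$-th root of unity. So $c_k$ is again injective.

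**The projection depends only on the target.** In the coordinates $h=a+b$ and $d=a-b$, node $j$ has activation
$$f_j=M^{-1}\big(1\pm c_{k_j}(h)\big)\big(1+\cos(k_j\omega d+\psi_j)\big),$$
where $\psi_j=\alpha_j-\alpha'_j$. In any combination $\gamma^\top f$, the coefficient of $e^{\mathrm ik\omega d}$ has the form $A(1+c_k(h))+B(1-c_k(h))$. For $\gamma\in\mathcal V$, it vanishes at two distinct values of $c_k$, so $A=B=0$. Hence $\Phi$ depends only on $h$.

**The projection determines the target.** Shifting $(\alpha,\alpha')$ to $(\alpha+t,\alpha'-t)$ in every frequency preserves both the energy and the initial law. The $\psi_j$ are therefore independent and uniform, and almost surely distinct.

Among $4N(S)+1$ nodes, three share a frequency $k$ and a sign. Their points $e^{\mathrm i\psi_j}$ are affinely independent. Choose $\gamma$ supported on them with $\sum\gamma_j=M$ and $\sum\gamma_je^{\mathrm i\psi_j}=0$. Then $\gamma^\top f=1\pm c_k(h)$, so $\gamma\in\mathcal V$ and $\Phi$ determines $h$. ∎

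## B The Doubling Law (Sec. 4.1)

In Appendices B and C, we draw $s_1,\dots,s_m$ independently and uniformly. They are distinct whp. Write $\theta_i^k=k\omega s_i$.

**Proof of Theorem 3.** Constants may depend on $m$. Set $\delta=M^{-1/(m-1)}\log M$. For $m\ge3$, also set $\delta'=M^{-1/(m-2)}\log M$.

**Step 1: Covering.** Whp, every point of $\mathbb T^m$ can be approximated by some $(\theta_i^l+\psi)_i$ with either of the following tolerances:

1. $\delta$ in all coordinates.
2. For $m\ge3$, $1/(2\sqrt m)$ in any one chosen coordinate and $\delta'$ in the others.

To prove this, use $\psi$ to match one coordinate $i_0$ of smallest tolerance exactly. The remaining tolerances $a_i$ have product at least $c(\log M)/M$.

Jackson kernels give nonnegative trigonometric polynomials $P_i$ of degree $O(1/a_i)$ with mean one and $\mu(P_i\sin^2(x/2))\le\sin^2(a_i/2)/m$. The polynomial
$$\Big(1-\sum_{i\ne i_0}\frac{\sin^2(x_i/2)}{\sin^2(a_i/2)}\Big)\prod_{i\ne i_0}P_i(x_i)$$
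has positive mean and is nonpositive outside the tolerance box.

Average any translate of it over the points $(\theta_i^l-\theta_{i_0}^l)_i$, $l\in\mathbb Z_M$. The result equals its mean unless $\sum n_i(s_i-s_{i_0})\equiv0$ for some nonzero integer vector with $|n_i|=O(1/a_i)=o(M)$. Each such relation has probability $1/M$, so their union has probability $O(1/\log M)$.

**Step 2: Unbeaten responses are near sign patterns.** Let $(k,\varphi)$ be unbeaten. Put $z_i=\cos(\theta_i^k+\varphi)$, $y_i=z_i-\bar z$, $\chi_i=\operatorname{sign}y_i\in\{\pm1\}$, and $e_i=1-\chi_iz_i\ge0$. Then
$$\|y\|^2=\|y\|_1-\sum_i|y_i|e_i.$$
Let $o\in\{0,\pi\}^m$ have cosines $\chi$. Approximating $o$ by Step 1 gives
$$\sum_i|y_i|e_i\le\tfrac12\delta^2\|y\|_1.\tag{5}$$
In particular, $\|y\|_\infty\ge1/2$. Since $\sum y_i=0$, there are coordinates of both signs with $|y_i|\ge1/(2m)$. Hence $|\bar z|\le1-1/(2m)$, and for every $i$,
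$$|y_i|+e_i=1-\chi_i\bar z\ge1/(2m).$$

Suppose that some $|y_j|<1/(4m)$. Then $m\ge3$ and $e_j\ge1/(4m)$. The second approximation in Step 1 gives
$$\sum_i|y_i|e_i\le O(\delta'^2)+\tfrac12|y_j|e_j.$$
So each coordinate has $e_i=O(\delta'^2)$ or $y_i=O(\delta'^2)$. It follows that $\bar z$ is within $O(\delta'^2)$ of the average of $\chi_i$ over coordinates of the first kind. Every angle $\theta_i^k+\varphi$ is then within $O(\delta')$ of a fixed finite set.

The $m-1$ angle differences are independent and uniform on $\omega\mathbb Z_M$. So this happens for some $k\ne0$ with probability $O(M\delta'^{m-1})=o(1)$. Thus whp every unbeaten pair has all $|y_i|\ge1/(4m)$. By (5), $y=\Pi\chi+O(\delta^2)$ with $\chi$ nonconstant.

**Step 3: Each pattern has a unique best frequency.** Fix a nonconstant $\chi$ and its vector $o$. Let $L\subset\mathbb R^m/\mathbb R\mathbf 1$ be the lattice generated by $2\pi\mathbb Z^m$ and $(\omega s_i)_i$. Define
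$$Q(x)=\min_\psi\tfrac12\sum_i|(\Pi\chi)_i|(x_i+\psi)^2,\qquad q(l)=\min_{n\in\mathbb Z^m}Q(\theta^l-o+2\pi n).$$
The form $Q$ is positive definite on the quotient. Since $M$ is odd, $2(L-o)$ is a nontrivial coset of $2L$ in $L$.

On each nontrivial coset, take the ratio of the second smallest to the smallest value of $Q$, counting each pair $\pm x$ once. Let $G(L)$ be the least of these ratios. It is continuous and invariant under scaling. For $m=2$, it equals $9$. For $m\ge3$, it exceeds $1$ for Haar-almost every lattice, since each tie is a proper algebraic condition.

Goldstein and Mayer (2003) prove that uniformly random sublattices of prime index in $\mathbb Z^d$, rescaled to covolume one, converge in law to Haar measure. Up to a fixed linear map, the dual of $L$ is such a sublattice. Hence whp $G(L)>1+1/\log M$.

So $q$ has a unique minimizing pair $\pm k_\chi$, and all other values are larger by this factor. Step 1 gives $q(k_\chi)=O(\delta^2)$. For any centered $y=\Pi\chi+O(\delta^2)$,
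$$\|y\|_1-|\hat y(l)|=\min_\psi\sum_i|y_i|\big(1-\cos(\theta_i^l-o_i+\psi)\big).$$
This is at least $q(l)/3$, and it equals $(1+O(\delta^2))q(l)$ when $q(l)=O(\delta^2)$. Since $\delta^2=o(1/\log M)$, the maximizers of $|\hat y|$ are exactly $\pm k_\chi$. They are nonzero because $\hat y(0)=0$.

**Step 4: Counting.** By Steps 2 and 3, every unbeaten frequency is some $k_\chi$. Conversely, some phase puts the angles of $k_\chi$ within $O(\delta)$ of $o$. So $k_\chi=k_{-\chi}$ determines $\chi$ up to sign.

Measured from that phase, $\|y_{k_\chi,\varphi}\|^2$ is $\|\Pi\chi\|^2\cos^2\varphi$ plus a degree-two trigonometric polynomial with coefficients $O(\delta)$. An optimal phase is therefore $O(\delta)$, and its response is $\Pi\chi+O(\delta^2)$. Step 3 shows that this pair is dominant. There are $2^{m-1}-1$ pairs $\pm\chi$, so Corollary 2 completes the proof. ∎

## C The Scaling Law (Sec. 4.2)

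This appendix proves Thm. 4. Put $r=1/\kappa$, so that $M=e^{m(r+o(1))}$. Let $\nu_{k,\varphi}$ be the empirical measure of the angles $\theta_i^k+\varphi$. We use the Wasserstein-1 metric on the compact space of probability measures on $\mathbb T$. Note that $\Lambda$ is even and nonnegative, with $|\Lambda'|<1$ and $0\le\Lambda''\le1$.

We use two standard results (Dembo and Zeitouni, 1998). By Sanov's theorem, the empirical measure of $n$ independent uniform angles lies in a set with probability at most $e^{-n(\inf D-o(1))}$ if the set is closed, and at least $e^{-n(\inf D+o(1))}$ if it is open. The Donsker–Varadhan formula is $D(\nu)=\sup_f[\nu(f)-\log\mu(e^f)]$, over continuous $f$.

### C.1 Exposing the targets in blocks

**Lemma 1 (Sieve).** *Fix an integer $p$, a number $\epsilon>0$, and a finite family $\mathcal J$ of nonempty open subsets of $\mathbb T^p$. Form $B=\lfloor m/p\rfloor$ blocks of $p$ coordinates. Whp the following holds for all $J_1,\dots,J_B\in\mathcal J$ with*
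$$n_*:=(M-1)\prod_j\frac{|J_j|}2\ge M^\epsilon,$$
*where $|J|$ is normalized volume. For at least $n_*$ nonzero residues $k$, the $j$-th block of $\theta^k$ lies in $J_j$ for all but $\epsilon B$ indices $j$.*

**Proof.** For each $J$, fix a real trigonometric polynomial $P\le\mathbf 1_J$ with mean at least $3|J|/4$. Let $s$ be uniform in $\mathbb Z_M^p$. For large $M$ and $k\ne0$, the variable $P(k\omega s)$ has that same mean. It is correlated with $P(l\omega s)$ only if $kn+ln'\equiv0$ for nonzero frequencies $n,n'$ of $P$. This allows $O(1)$ values of $l$.

For a fixed set $A$ of nonzero residues, $\sum_{k\in A}P(k\omega s)$ thus has variance $O(|A|)$. By Chebyshev's inequality, at least a fraction $|J|/2$ of $A$ lands in $J$, except with probability $C/|A|$.

Fix $J_1,\dots,J_B$. Start with all nonzero residues and expose the blocks in order. If at least a fraction $|J_j|/2$ of the current set lands in $J_j$, keep only those residues. Otherwise record a failure and keep the whole set.

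The set always has size at least $n_*$, so each conditional failure probability is at most $CM^{-\epsilon}$. The probability that some sequence has more than $\epsilon B$ failures is at most $(2|\mathcal J|)^B(CM^{-\epsilon})^{\epsilon B}\to0$. ∎

**Lemma 2 (Every response has a strong competitor).** *For each $\epsilon>0$, whp every $y\in[-2,2]^m$ satisfies*
$$\max_l\frac{|\hat y(l)|}m\ge\Gamma_r(y)-\epsilon,\qquad\Gamma_r(y):=\inf_{t>0}\frac{r+\frac1m\sum_i\Lambda(ty_i)}t.$$

**Proof.** It suffices to obtain an error $O(\epsilon)$. Both sides are 1-Lipschitz in $\|y\|_\infty$, so assume $y_i\in\epsilon\mathbb Z$. Note that $\Gamma_r(y)\le\|y\|_1/m\le2$. Define
$$g(t)=\frac1m\sum_iy_i\Lambda'(ty_i),\qquad d_i(t)=ty_i\Lambda'(ty_i)-\Lambda(ty_i),\qquad d(t)=\frac1m\sum_id_i(t).$$
Each $d_i$ is nondecreasing from zero, and $0\le g'\le4$. Choose $T\in\epsilon\mathbb N$ with $x\Lambda'(Tx)\ge|x|-\epsilon$ on $[-2,2]$.

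If $d(T)\le(1-\epsilon)r$, take $t=T$. Otherwise solve $d(t_*)=(1-\epsilon)r$, which gives $g(t_*)\ge(1-\epsilon)\Gamma_r(y)$, and round $t_*$ down to $t\in\epsilon\mathbb Z$. In both cases,
$$d(t)\le(1-\epsilon)r,\qquad g(t)\ge\Gamma_r(y)-6\epsilon.$$

For each block, with sums taken over that block, let
$$J=\Big\{\theta\in\mathbb T^p:\Big|\sum_iy_i\big(\cos\theta_i-\Lambda'(ty_i)\big)\Big|<3\sqrt p\Big\}.$$
These sets form a finite family. Under the density $\prod_ie^{ty_i\cos\theta_i-\Lambda(ty_i)}$, Chebyshev's inequality gives $J$ mass at least $1/2$. Bounding this density on $J$ yields
$$|J|\ge\tfrac12\exp\Big(-\sum_id_i(t)-3T\sqrt p\Big).$$
For a large fixed $p\ge\epsilon^{-2}$, we get $n_*\ge M^{\epsilon/2}$. Lemma 1 supplies an $l$ with $\frac1m\sum_iy_i\cos\theta_i^l\ge g(t)-O(\epsilon)$. ∎

### C.2 The upper bound

Define $\Gamma_r(\nu)=\inf_{t>0}[r+\nu(\Lambda(ty_\nu))]/t$, which is Lipschitz in $\nu$. Let $\mathcal F_\epsilon$ be the compact set of admissible measures with $V(\nu)\ge\Gamma_r(\nu)-\epsilon$.

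Suppose that $(k,\varphi)$ is unbeaten and $\varphi$ is optimal. Optimality gives (A1) for $\nu_{k,\varphi}$, and the competitors $l=ak$ give (A2). By Lemma 2, whp all such pairs have $\nu_{k,\varphi}\in\mathcal F_\epsilon$.

For fixed $k\ne0$, adding independent uniform noise in $[0,\omega)$ makes the angles independent and uniform on $\mathbb T$. Apply Sanov's theorem to the set of all rotations of the closed $\epsilon$-neighborhood of $\mathcal F_\epsilon$. Sum over $k$ and use Markov's inequality. Then let $\epsilon\to0$. Compactness, rotation invariance and lower semicontinuity of $D$ give, whp,
$$N(S)\le M\exp\Big(-m\min_{\mathcal F_0}D+o(m)\Big).$$

If $D(\nu)<\infty$, then $\nu$ has a density, so $V(\nu)=\nu(y_\nu\cos)<\nu(|y_\nu|)$. The ratio defining $\Gamma_r(\nu)$ tends to $\infty$ as $t\to0$ and to $\nu(|y_\nu|)$ as $t\to\infty$. Hence the supremum in $I(\nu)$ is attained, and $V(\nu)\ge\Gamma_r(\nu)$ is equivalent to $I(\nu)\ge r$.

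This proves $N(S)\le M^{\beta(\kappa)+o(1)}$ and shows that the minimum defining $\beta$ is attained. Its finiteness is checked below. For $\kappa<\kappa_c$, the minimizer cannot be $\mu$, so $\beta<1$. For $\kappa\ge\kappa_c$, it is $\mu$, so $\beta=1$.

### C.3 The variational problem

**A test for (A2).** Suppose that $\nu$ has an even density and that $y_\nu$ has the sign of $\cos$ on its support. Suppose also that $|y_\nu|$ times the density is nonincreasing away from the center of each half circle $\{\pm\cos>0\}$. This product is then a mixture of indicators of arcs centered at $0$ or $\pi$. Since $|\sin ax|<a\sin x$ for $a\ge2$ and $0<x\le\pi/2$, all inequalities in (A2) are strict.

**Positivity of $\beta$.** Let $d\nu_\tau\propto e^{\tau\cos^2\theta}d\mu$ for $\tau\ge0$. This measure satisfies (A1) and passes the test. Taking $t=2\tau$, completing the square, and applying Jensen's inequality gives
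$$I(\nu_\tau)-D(\nu_\tau)\ge-\log\iint e^{-\tau(\cos\theta-\cos\theta')^2}d\nu_\tau\,d\nu_\tau.$$
The right side is positive for $\tau>0$. Its lower limit as $\tau\to\infty$ is at least $\log2$, because $\nu_\tau\to(\delta_0+\delta_\pi)/2$.

The function $I(\nu_\tau)$ is continuous, starts at $I(\mu)$, and tends to infinity. For $\kappa<\kappa_c$, choose $\tau$ with $I(\nu_\tau)=r$. Then $\beta/\kappa\ge I(\nu_\tau)-D(\nu_\tau)$. This completes (b) and proves the lower bound in (c).

**Making the constraints strict.** Let $\nu$ be a minimizer. Write $y=y_\nu$, $\bar c=\nu(\cos)$ and $\bar s=\nu(\sin)$. Let $t>0$ attain $I(\nu)$, and set
$$F(\theta)=ty(\theta)\cos\theta-\Lambda(ty(\theta)).$$
Then $\nu(F)=I(\nu)$, and $I(\nu')\ge\nu'(F)$ whenever $\nu'(\cos)=\bar c$.

Since $x-\Lambda(x)$ is increasing, $F(0)$ and $F(\pi)$ are positive. If $y\cos\theta\le0$, then $F(\theta)\le0$. Otherwise, $F(\theta)$ is at most $|\cos\theta|$ times its value at the nearer of $0$ and $\pi$. Thus, for $\theta\ne0,\pi$,
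$$F(\theta)<\tfrac{1+\cos\theta}2F(0)+\tfrac{1-\cos\theta}2F(\pi).$$
The measure $\nu_*=\frac{1+\bar c}2\delta_0+\frac{1-\bar c}2\delta_\pi$ therefore satisfies
$$\nu_*(F)>I(\nu),\qquad\nu_*\big((\sin-\bar s)^2\big)=\bar s^2<1-\bar c^2=V(\nu_*).$$

Spread its atoms uniformly over short centered arcs, adjusting their masses to preserve $\bar c$. Both inequalities persist, and the resulting measure $\nu'$ passes the test for (A2). All mixtures $(1-\epsilon)\nu+\epsilon\nu'$ share the same function $y$. They have $I>r$, and their inequalities in (A1) and (A2) are strict. By convexity, their entropy is at most $D(\nu)+O(\epsilon)$.

**The upper bound in (c).** Let $\kappa\to0$, with $\nu,t,F$ as above. Then $t\ge I(\nu)\to\infty$. After passing to a subsequence and possibly rotating by $\pi$, assume $\bar c\to c_\infty\in[0,1]$. Since $\nu(y)=0$, the Donsker–Varadhan formula gives, for any $\eta$,
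$$\beta/\kappa\le I(\nu)-D(\nu)\le\log\mu(e^{F+\eta y}).$$
Laplace's method gives $e^{x-\Lambda(x)}\le C+\sqrt{2\pi x}$ for $x\ge0$. Hence
$$e^F\le\big(C+\sqrt{2\pi t|y|}\big)e^{-t|y|(1-|\cos\theta|)}.$$
By bounded convergence, the region away from $0$ and $\pi$ contributes $o(1)$ to $\mu(e^F)$, as does the region $y\cos\theta\le0$. Each of $0$ and $\pi$ contributes at most $1+o(1)$ if $|y|$ stays bounded below there. For $c_\infty<1$, taking $\eta=0$ gives $\beta/\kappa\le\log2+o(1)$.

For $c_\infty=1$, take $\eta=1$. The point $\pi$ contributes at most $e^{-2}+o(1)$. On the shrinking arc $\{y>0\}=(-\theta_0,\theta_0)$, substitute $\theta=\theta_0\sin x$ and put $\tau=t\theta_0^4/4$. Up to $1+o(1)$ factors and an additive $o(1)$, this arc contributes at most
$$\sqrt{\frac\tau\pi}\int_{-\pi/2}^{\pi/2}\cos^2x\,e^{-\tau\sin^2(2x)/4}dx=2\sqrt{\frac\tau\pi}\int_0^{\pi/4}e^{-\tau\sin^2(2x)/4}dx\le\frac\pi2.$$
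The last step uses $\sin2x\ge4x/\pi$ and is uniform in $\tau$. Since $\pi/2+e^{-2}<2$, part (c) follows.

### C.4 The lower bound

**Lemma 3 (Competitors are rare).** *Suppose that $D(\nu)<\infty$, $I(\nu)>r$, and (A2) is strict. There are $\gamma,c>0$ and a neighborhood $U$ of $\nu$ such that, for each fixed $\varphi$, large $M$, and $k\ne0$,*
$$\Pr\Big(\nu_{k,\varphi}\in U,\ \max_{l\ne\pm k}\tfrac1m|\hat y_{k,\varphi}(l)|\ge V(\nu)-\gamma\Big)\le e^{-m(D(\nu)+c)}.$$

**Proof.** Write $y,V,D$ for the quantities of $\nu$, and put $\theta_i=\theta_i^k+\varphi$. By the Riemann–Lebesgue lemma, $\sup_{a\ge2}|\nu(ye^{\mathrm ia\theta})|<V$. Choose $t>0$ and $0<\gamma<V/6$ so that this supremum is below $V-3\gamma$ and
$$\eta:=t(V-3\gamma)-\nu(\Lambda(ty))-r>0.$$
Let $c=\frac15\min(\eta,V^2/32)$. Choose a continuous $f$ with $\mu(e^f)=1$ and $\nu(f)>D-c$. For small $U$, the event implies
$$\tfrac1m\sum_if(\theta_i)\ge D-c,\qquad\tfrac1m\sum_i\Lambda(ty(\theta_i))\le\nu(\Lambda(ty))+c,$$
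$$\tfrac1m\sum_iy(\theta_i)\cos(\theta_i^l+\psi)\ge V-3\gamma,\tag{6}$$
for some $l\notin\{0,\pm k\}$ and some $\psi$ in a fixed finite set.

The function $G(\theta,\theta')=e^{f(\theta)+ty(\theta)\cos\theta'-\Lambda(ty(\theta))}$ has mean one on $\mathbb T^2$. Majorize it by a trigonometric polynomial of some degree $R$ with mean at most $e^c$. There are three cases.

*No small relation.* Suppose that $bl\equiv ak$ has no nonzero integer solution with $|a|,|b|\le R$. Then $\mathbb E\,G(\theta_i,\theta_i^l+\psi)\le e^c$. On the event, the product of these $m$ independent variables is at least $e^{m(D+r+\eta-2c)}$. Markov's inequality and a sum over $l,\psi$ bound this case by $e^{-m(D+2c-o(1))}$.

*Harmonics.* If $l\equiv ak$ with $2\le|a|\le R$, then (6) is impossible once $U$ is small, by the choice of $\gamma$.

*Other small ratios.* The remaining $O(1)$ values satisfy $bl\equiv ak$ with $a,b$ coprime and $2\le b\le R$. Then $(\theta_i^k,\theta_i^l)=(b\xi_i,a\xi_i)$ with $\xi_i$ uniform on $\omega\mathbb Z_M$. For $\xi\sim\mu$, the conditional mean of $\cos(a\xi+\psi)$ given $b\xi$ is zero. As $|y|\le2$, Hoeffding's lemma gives
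$$\mathbb E\exp\Big(f(b\xi+\varphi)+\tfrac V8\,y(b\xi+\varphi)\cos(a\xi+\psi)\Big)\le e^{V^2/32}.$$
The same holds for $\xi_i$ up to $o(1)$, by convergence of Riemann sums. On the event, the exponents average at least $D-c+V^2/16$. Markov's inequality bounds this case by $e^{-m(D+4c-o(1))}$. ∎

**Completion of the proof of Theorem 4.** By C.3, we may choose $\nu$ with strict constraints and with $D(\nu)<r$ arbitrarily close to the minimum. Take $\gamma,c,U$ from Lemma 3.

Since (A1) is strict, there is a ball $U'\subseteq U$ around $\nu$ such that $\nu_{k,0}\in U'$ implies both $V(\nu_{k,0})>V(\nu)-\gamma/2$ and the existence of an optimal phase with $|\varphi|\le\gamma/4$. Moving to that phase changes each coordinate of the response by at most $\gamma/2$. So any such $k$ is dominant unless it satisfies the event in Lemma 3.

Apply Lemma 1 with $J$ the set of $p$-tuples whose empirical measure lies in the concentric open ball of half the radius. For any small $\epsilon>0$, Sanov's theorem gives $|J|/2\ge e^{-p(D(\nu)+\epsilon)}$ once $p$ is large. By convexity of the metric, whp at least $(M-1)e^{-m(D(\nu)+\epsilon)}$ residues have $\nu_{k,0}\in U'$.

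For $\epsilon<c$, Lemma 3 and Markov's inequality show that whp only a vanishing fraction of these fail to be dominant. Corollary 2 gives $N(S)\ge M^{\beta(\kappa)-o(1)}$, matching C.2.

Finally, let $\kappa>\kappa_c$. Lemma 3 applies to $\nu=\mu$. Use it at every phase of a fixed $\gamma/4$-net. For a given $k$, the law of large numbers shows that, with probability $1-o(1)$, all these empirical measures lie in $U$ and have $V>1/2-\gamma/2$. Comparing an optimal phase with its nearest net point shows that $k$ is dominant with probability $1-o(1)$. Markov's inequality for the number of exceptions proves (a). ∎
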